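# Does Transition Revision Have to Pay for Every Class?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Transition revision* ($T$-Revision) learns a classifier and a noise transition matrix together by minimizing an importance-weighted loss. For $C$ classes and $n$ examples, the generalization bound stated for it by Xia et al. has leading term $C\rho/\sqrt n$, where $\rho$ is a norm-based complexity of the network. We show that the factor $C$ can be removed, because optimality in the transition matrix forces the weighted loss to have a small second moment. The leading term becomes
$$\log^3C\,\sqrt{\big(\rho^2+C\min\{C,1+R^2\}\big)/n},$$
where $R\le\rho$ bounds the network output. The remainder is of order $1/n$ up to logarithms. At every fixed depth, we prove that both terms are optimal up to logarithmic factors, jointly in the number of classes, the norms, the loss bound and the sample size. The remainder cannot be omitted: we give an example in which the earlier bound fails for every empirical minimizer.

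## 1 Introduction

A standard way to learn from noisy labels is to correct the loss using the *transition matrix* of label flips [2, 3, 4]. This matrix is rarely known. The $T$-Revision method of Xia et al. [1] therefore adjusts it together with a deep network, by minimizing one weighted loss. The weights can be as large as the number of classes $C$, and both terms of the generalization bound in [1, Theorem 1] are multiplied by $C$. Bounds of the same type were later given for related methods [5, 6].

Two lines of work could sharpen this bound. The first concerns the *complexity of the network*. The bound of Golowich et al. [7], used in [1], was refined by Sellke [8] under additional operator-norm constraints. This leaves the factor $C$ in place. The second concerns *vector-valued predictors*. Lipschitz continuity in the maximum norm gives a milder dependence on the number of outputs [9, 10], and self-bounding losses admit optimistic rates [11, 12]. These results treat a fixed loss and pay for its worst-case size, which here is proportional to $C$. For importance weights fixed in advance, the second moment can replace the maximum [13]. In $T$-Revision, however, the weights depend on everything that is learned.

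In this paper, we determine the order of the generalization error. The main observation is that *learning the matrix controls the weights*. If a small step toward one fixed matrix does not lower the training error, then the empirical second moment of the weighted loss is at most $4\log^2C$, whatever the network. We convert this into a generalization bound by a chaining argument that also accounts for the complexity of the matrix, and we prove matching lower bounds.

Section 2 recalls the setting. Section 3 gives the new bound, and Section 4 compares it with earlier bounds and with lower bounds. Section 5 concludes. All proofs are in the appendices.

## 2 Label-Noise Learning with a Revised Transition Matrix

**Preliminaries.** Let $C\ge2$. We observe $n$ independent examples $(x_i,y_i)$ from a noisy distribution $P$ on $\mathcal X\times\{1,\dots,C\}$, where $|x|_2\le B$ on $\mathcal X$. We write $P_n$ for the empirical measure, $\|\cdot\|_p$ for the $L_p(P_n)$ norm and $|\cdot|_p$ for vector norms. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c$ denotes such a constant.

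**Networks.** As in [1], we consider
$$h(x)=W_d\varsigma_{d-1}(W_{d-1}\cdots\varsigma_1(W_1x))\in\mathbb R^C,\qquad \|W_i\|_F\le M_i,$$
with element-wise, 1-Lipschitz, positive-homogeneous activations $\varsigma_i$. Put
$$R=B\prod_{i=1}^dM_i,\qquad \rho=(\sqrt{2d\log2}+1)R .$$
Let $g$ be the softmax of $h$, and let $\ell=-\log g_y(x)$. The class $H$ consists of the networks with $\ell\le M$ for all $(x,y)$. Necessarily $M\ge\log C$. The choice $M=\log C+2R$ excludes no network.

**Transition matrix.** A row-stochastic matrix $T$ is *valid* if $T_{ii}\ge T_{ij}$ for all $i,j$. It stands for the revised matrix $\hat T+\Delta T$ of [1]. A *pair* $(T,h)$ consists of a valid $T$ and an $h\in H$.

**Weighted risk.** The weight, weighted loss, training error and test error of a pair are
$$w=\frac{g_y(x)}{(T^\top g)_y(x)},\qquad \phi=w\ell,\qquad \mathcal L_n=P_n\phi,\qquad \mathcal L=P\phi .$$
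Since $T_{yy}\ge1/C$, we have $w\le C$ and $\phi\le CM$. Theorem 1 of [1] asserts that, with probability at least $1-\delta$, the learned pair satisfies
$$\mathcal L-\mathcal L_n\le G_0:=\frac{2CL\rho}{\sqrt n}+CM\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
Here $L$ is a Lipschitz constant of the loss. In comparisons we take $L=1$, the value computed in [1] for the cross-entropy.

## 3 Generalization without the Class Factor

### 3.1 Motivation

Bound (1) charges every example the largest possible weight, which is wasteful for large samples. It also charges nothing for learning $T$, which is too optimistic for small samples.

**Proposition 1.** *Let $C$ be even and $n=C/2$. Let $x=0$ and let $y$ be uniform. Search over the stochastic matrices with $T_{ii}\ge2T_{ij}$ for $j\ne i$. With probability tending to one as $C\to\infty$, every minimizer of $\mathcal L_n$ satisfies*
$$\mathcal L-\mathcal L_n\ge \frac{C}{16\sqrt{\log C}}-\log C .$$

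In this example $G_0=O(\sqrt C\log C)$ for fixed $\rho,L,\delta$, so (1) does not hold as stated. The proof of Lemma 2 in [1] treats the weight as fixed, although it depends on both variables in the supremum. A correct bound must include the cost of the matrix.

### 3.2 Stationary pairs

Let $T_\circ=\frac12I+\frac1{2C}\mathbf 1\mathbf 1^\top$. We call a pair *stationary* if
$$\frac{d}{d\alpha}\,\mathcal L_n\big((1-\alpha)T+\alpha T_\circ,\;h\big)\Big|_{\alpha=0}\ge0 .$$
Every local or global minimizer of $\mathcal L_n$ over the valid matrices is stationary. The same holds for any convex search space of valid matrices containing $T_\circ$. Nothing is required of $h$.

Any other pair, such as one obtained by early stopping, becomes stationary after minimizing $\mathcal L_n$ on the segment from $T$ to $T_\circ$. This one-dimensional convex search leaves the classifier unchanged and does not raise the training error.

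Define the computable quantity
$$V_n=P_n\Big[\phi\,\frac{(T_\circ^\top g)_y}{(T^\top g)_y}\Big]=\frac12P_n\Big[w^2\ell\Big(1+\frac{e^\ell}{C}\Big)\Big].\tag{2}$$

**Lemma 1.** *Every pair satisfies*
$$P_n\phi^2\le2V_n\log C,\qquad P_n\phi^4\lesssim V_n\,C^2\log^3C .$$
*A pair is stationary if and only if $V_n\le\mathcal L_n$. In that case $\mathcal L_n\le2\log C$.*

Bounding a ratio through a directional derivative is analogous to the gradient characterization of mixture maximum likelihood [14].

### 3.3 Generalization error

Two complexities govern the error:
$$K=\rho^2+C\min\{C,\,1+R^2\},\qquad J=\rho^2+CM+C\min\{CM,\,R\sqrt C,\,R^2\}.$$
Note that $K\lesssim J$.

**Theorem 1.** *Let $\delta\in(0,1)$, and put*
$$t=\log\frac e\delta,\qquad \Lambda=\log\big(Cn(1+R+M)\big),\qquad \mathcal E=\frac Cn\Big(\Lambda^5J+(M+\Lambda)t\Big).$$

*(a) With probability at least $1-\delta$, every stationary pair satisfies*
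$$|\mathcal L-\mathcal L_n|\lesssim\log^3C\,\sqrt{\frac Kn}+\log C\,\sqrt{\frac tn}+\mathcal E .$$

*(b) Fix $r\in[1/n,Cn]$ and let $\kappa=\log(C/\min\{1,r\})$. With probability at least $1-\delta$, every pair with $V_n\le r$, stationary or not, satisfies*
$$|\mathcal L-\mathcal L_n|\lesssim\sqrt{\frac{r\log C\,(\kappa^2K\log^2C+t)}{n}}+\mathcal E .$$

The proof is in Appendix A. The $n^{-1/2}$ terms in (a) contain neither $M$ nor $\log n$. In them, the costs of the network and of the matrix are added.

Part (b) also gives fast rates. For $n\ge K$, stationary pairs with $\mathcal L_n\le K/n$ have $\mathcal L\lesssim\mathcal E$.

## 4 Comparisons

### 4.1 Comparison with existing upper bounds

Let $\delta\le1/2$. We have $K\lesssim C(1+\rho^2)$ and $CJ\lesssim C^2(\rho^2+M^2)$. Hence Theorem 1(a) implies
$$|\mathcal L-\mathcal L_n|\lesssim\frac{\log^3C}{\sqrt C}\,G_0+\Lambda^5G_0^2 .$$
Up to a universal constant, the leading term of (1) is therefore always reduced by a factor $\sqrt C/\log^3C$. When $\rho\ge C$, we have $K\le2\rho^2$, and the reduction is by $C/\log^3C$.

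For example, let $\rho\ge C^{3/2}$ and $M\le\log C+2R$. A gap of $\epsilon$ then needs $\tilde O(\rho^2/\epsilon^2+C\rho^2/\epsilon)$ examples, where (1) asks for order $C^2\rho^2/\epsilon^2$.

The closest general result we know is the optimistic bound of Reeve and Kabán [12]. Applied to the weighted loss, even with $T$ fixed, it has the multiplier $\sqrt{CM\mathcal L_n}$ and a power of $\log n$ in its $n^{-1/2}$ term. For stationary pairs, Theorem 1 replaces these by powers of $\log C$.

### 4.2 Comparison with lower bounds

**Theorem 2.** *Fix a depth $d\ge1$ and use ReLU activations. Let $C$ exceed a universal constant, let $9\log C\le M\le9\log C+2R$, and let $n\ge K$. There are layer widths, a finite set $\mathcal X$ and a distribution $P$ such that*
$$\mathbb E\sup_{(T,h)\text{ stationary}}(\mathcal L-\mathcal L_n)\ge\frac{c_d}{\log^dC}\Big(\sqrt{\frac Kn}+\frac{CJ}{n}\Big),$$
*where $c_d>0$ depends only on $d$.*

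The proof is in Appendix B. In this range, the worst-case gap over stationary pairs is thus
$$\tilde\Theta\Big(\sqrt{K/n}+CJ/n\Big)$$
at every fixed depth.

## 5 Conclusion

Optimizing the transition matrix removes the factor $C$ from the leading term of the generalization error. Large weights still occur on rare examples, and they produce a term of order $1/n$. Both terms are sharp up to logarithms.

Like Theorem 1 of [1], our results compare the weighted training and test errors. They do not assert that the learned matrix is the true one. We have not changed the depth factor in $\rho$, and Theorem 2 concerns the worst stationary pair rather than a particular training algorithm.

## A Proof of Theorem 1

Let $U$ be the class of scalar-output networks with the same hidden layers and norm bounds. Then $0\in U$, $|u|\le R$ on $\mathcal X$ for $u\in U$, and $aU\subseteq U$ for $|a|\le1$. Normalizing the rows of $W_d$ shows that every $h\in H$ has
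$$h_j=a_ju_j,\qquad u_j\in U,\quad a_j\ge0,\quad \textstyle\sum_ja_j^2\le1.\tag{3}$$
Let $\sigma_i$ be independent random signs. For $A\subseteq\mathbb R^n$ put $\mathfrak R(A)=\frac1n\mathbb E_\sigma\sup_{a\in A}|\sum_i\sigma_ia_i|$.

Besides symmetrization, scalar contraction and the Efron–Stein inequality [16], we use four published results.

**(F1)** [7, Theorem 1] For any points, $\mathbb E\sup_{u\in U}\sum_i\sigma_iu(x_i)\le(\rho/B)(\sum_i|x_i|_2^2)^{1/2}$. By homogeneity and the symmetry of the signs, it follows that
$$\mathbb E\sup_{u\in U}\sum_i\sigma_i\beta_iu(x_i)\le\rho|\beta|_2\qquad(x_i\in\mathcal X,\ \beta\in\mathbb R^n).$$

**(F2)** [15, Theorem 4.4, at a fixed scale] Consider functions bounded by 1 on $m$ points. Let $v$ be their fat-shattering dimension at a suitable universal scale. Every $\frac14$-separated subset in the maximum norm has log-cardinality $\lesssim v\log^2(em/v)$, read as $0$ when $v=0$.

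**(F3)** [16, Chapter 6] The variable $\sup_{a\in A}\sum_i\sigma_ia_i$ has a sub-Gaussian upper tail about its mean, with variance proxy $\lesssim\sup_{a\in A}|a|_2^2$.

**(F4)** (Talagrand's inequality [16, Chapter 12]) Suppose $0\le\psi\le b$ and $P\psi^2\le s^2$ throughout a class, and let $Z=\sup_\psi|(P-P_n)\psi|$. With probability at least $1-e^{-t}$, we have $Z\lesssim\mathbb EZ+s\sqrt{t/n}+bt/n$.

We first need covers whose size does not depend on $n$.

**Lemma 2.** *Fix $x_1,\dots,x_n$, $\epsilon>0$ and $p\ge\max\{2,\log C\}$. There is a set of arrays $z=(z_1,\dots,z_n)$, $z_i\in[-R,R]^C$, of log-cardinality $\lesssim p^2\rho^2/\epsilon^2$, with two properties.*

- *Each array vanishes outside a set of at most $cR^2/\epsilon^2$ classes.*
- *For each $h\in H$, some array satisfies $\|\Delta\|_p\le\epsilon$, where $\Delta_i=|h(x_i)-z_i|_\infty$.*

Call $\chi:(0,\infty)\to(0,b]$ a *link bounded by $b$* if $\omega(v)=\log\chi(e^v)$ is differentiable, $|\omega'|\le2$, and $\omega'$ is 5-Lipschitz. For a label $y$, regard the following as functions of the logits $z\in\mathbb R^C$:
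$$\ell(z)=\log\sum_je^{z_j}-z_y,\quad D_y(z)=\sum_jT_{jy}e^{z_j},\quad w(z)=\frac{e^{z_y}}{D_y(z)},\quad \Psi(z)=\chi\big(w(z)\ell(z)\big).$$

**Lemma 3.** *(i) The functions $\log w$, $\log\ell$ and $\ell$ are 2-Lipschitz for $|\cdot|_\infty$, and $|\nabla\Psi|_1\le8\Psi$. If $\Delta=|z-z'|_\infty$ and $E=\min\{b,e^{8\Delta}\Psi(z)\}$, then*
$$|\Psi(z)-\Psi(z')|+|\nabla\Psi(z)-\nabla\Psi(z')|_1\lesssim E\Delta,$$
$$|\Psi(z)-\Psi(z')-\langle\nabla\Psi(z'),z-z'\rangle|\lesssim E\Delta^2 .$$

*(ii) Fix $\gamma\in(0,1]$ and a set $S$ of classes. There is a list of tuples $(\tilde D_1,\dots,\tilde D_C)$, of log-cardinality*
$$\lesssim C\min\{C,|S|+1\}\log\big(C(1+R)/\gamma\big),$$
*with the following property. For each valid $T$, some tuple satisfies $D_y\le\tilde D_y\le(1+\gamma)D_y$ for all $y$, at all $z\in[-R,R]^C$ supported on $S$.*

*Let $\tilde\Psi$ be $\Psi$ with $\tilde D_y$ in place of $D_y$. At these $z$ we have $|\tilde\Psi-\Psi|\lesssim\gamma\Psi$. If $S$ contains all classes, then also $|\nabla\tilde\Psi-\nabla\Psi|_1\lesssim\gamma\Psi$.*

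These two lemmas give a complexity bound proportional to the root mean square of the loss.

**Lemma 4.** *Let $\chi$ be a link bounded by $b$, and let $0<s\le b$. On any sample,*
$$\mathfrak R\big(\{\chi(\phi):\|\chi(\phi)\|_2\le s\}\big)\lesssim s\,\log(eCb/s)\,\log C\,\sqrt{K/n}.$$

**Lemma 5.** *With $\chi,b,s$ as above and $t\ge1$, let $Q=K\log^2C\,\log^2(eCb/s)+t$. With probability at least $1-e^{-t}$, every pair with $\|\chi(\phi)\|_2\le s$ satisfies*
$$|(P-P_n)\chi(\phi)|\lesssim s\sqrt{Q/n}+bQ/n .$$

Very large losses are handled through the score $\xi=\log(w^2\ell e^\ell)$.

**Lemma 6.** *Let $\lambda\ge4$ and $t\ge1$. With probability at least $1-e^{-t}$, every pair with $\xi\le\lambda/2$ on the sample satisfies*
$$P(\xi>\lambda)\lesssim\frac{\Lambda^2}{n}\Big(\frac{\rho^2}{\lambda^2}+C\min\Big\{C,1+\frac{R^2}{\lambda^2}\Big\}\Big)+\frac tn .$$

**Proof of Theorem 1.** Part (a) follows from Lemma 1 and part (b) with $r=2\log C$. We prove (b).

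Let $\lambda_0=2\log(2C^2n^2)$, so that $4\le\lambda_0\lesssim\Lambda$, and let $b_*=C\lambda_0$. Define
$$\chi_*(v)=\begin{cases}v,&v\le b_*,\\ 2b_*-b_*^2/v,&v>b_*.\end{cases}$$
Then $\chi_*(v)\le\min\{v,2b_*\}$. We treat $\chi_*(\phi)$ and $\phi-\chi_*(\phi)$ separately.

*The truncated loss.* Let $b_m=2^mC\log C$, and put
$$\chi_0(v)=\frac{vb_0}{v+b_0},\qquad \chi_m(v)=\frac{vb_m}{v+b_m}-\frac{vb_{m-1}}{v+b_{m-1}}=\frac{v^2b_{m-1}}{(v+b_m)(v+b_{m-1})}\quad(m\ge1).$$
Then $\sum_m\chi_m(v)=v$ and $\chi_m\le b_m$. For $m\ge1$, also $\chi_m(v)\le v^2/b_m$.

In logarithmic coordinates, $\chi_m$ has $|\omega'|\le2$ and $|\omega''|\le\frac12$. For $\chi_*$, the derivative $\omega'$ lies in $[0,1]$ and is 2-Lipschitz. So $\chi_m\circ\chi_*$ is a link, bounded by
$$\bar b_m=\min\{b_m,4b_*^2/b_m\}=2b_*2^{-|m-m_*|},\qquad m_*=\log_2(2b_*/b_0)\lesssim\Lambda .$$
If $V_n\le r$, Lemma 1 gives
$$\|\chi_m(\chi_*(\phi))\|_2\le s_m:=\min\{\bar b_m,\;c2^{-m}\sqrt{r\log C}\}.$$
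Here we use the second moment for $m=0$ and the fourth moment for $m\ge1$. Note that $\log(eC\bar b_m/s_m)\lesssim m+\kappa$.

Apply Lemma 5 for each $m$, with $t+m+1$ in place of $t$. The corresponding $Q_m$ is $\lesssim(m+\kappa)^2K\log^2C+t$. Summing over $m$ and using $\kappa\le\Lambda$,
$$|(P-P_n)\chi_*(\phi)|\lesssim\sqrt{\frac{r\log C\,(\kappa^2K\log^2C+t)}n}+\frac{C\Lambda(\Lambda^4K+t)}n.\tag{4}$$

*The excess.* Suppose $\phi>C\lambda$ with $\lambda\ge1$. Then $\ell>\lambda$, so $e^\xi=\phi^2e^\ell/\ell>e^\lambda$. On the sample, (2) gives $e^\xi\le2Cnr\le e^{\lambda_0/2}$. Hence $\phi=\chi_*(\phi)$ on the sample.

Apply Lemma 6 to each $\lambda_j=2^j\lambda_0<M$, with $t+j+1$ in place of $t$. Since $\phi\le CM$,
$$0\le P(\phi-\chi_*(\phi))\le\sum_j2C\lambda_jP(\xi>\lambda_j)\lesssim\frac{C\Lambda^2}n\Big(\rho^2+CM+C\sum_j\min\Big\{C\lambda_j,\frac{R^2}{\lambda_j}\Big\}\Big)+\frac{CM(t+\Lambda)}n .$$
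The last sum is $\lesssim CM$ and $\lesssim R^2$. Splitting it at $\lambda_j=R/\sqrt C$ shows that it is also $\lesssim R\sqrt C$. So the excess is $\lesssim C(\Lambda^2J+Mt)/n$.

Adding this to (4) and using $K\lesssim J$ proves the bound. The total failure probability is at most $2\sum_{m\ge0}e^{-t-m-1}<\delta$. ∎

### A.1 Proof of Lemma 1

Write $\ell\le\log C+(\ell-\log C)_+$. The inequalities $v_+\le e^{v-1}$ and $v_+^3\le6e^v$, with $\log C>1/e$, give
$$\ell\le(1+e^\ell/C)\log C,\qquad \ell^3\lesssim(1+e^\ell/C)\log^3C.\tag{5}$$
Multiply by $w^2\ell$ and average. Since $\phi^2=w^2\ell^2$ and $\phi^4\le C^2w^2\ell^4$, both moment bounds follow.

The derivative in the definition of stationarity equals $\mathcal L_n-V_n$. For a stationary pair, therefore, $\mathcal L_n^2\le P_n\phi^2\le2\mathcal L_n\log C$. ∎

### A.2 Proof of Lemma 2

Passing from Rademacher complexity to covers through the fat-shattering dimension follows [11, 10]. Iteration over scales and random extraction of coordinates are used as in [15]. Let $v=\rho^2/\epsilon^2$.

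*Step 1: maximum norm.* If $U$ shatters $k$ points with gap $\epsilon'$, then (F1) gives $k\epsilon'/2\le\rho\sqrt k$. So $k\le4\rho^2/\epsilon'^2$.

Fix $m$ points. The function $a\mapsto a\log^2(e^2+m/a)$ is increasing. After translating and rescaling, (F2) therefore covers the part of $U$ in a ball of radius $4^k\epsilon$ by balls of radius $4^{k-1}\epsilon$, whose log-number is $\lesssim16^{-k}v\log^2(e^2+16^km/v)$. Summing over $k\ge1$ gives an $\epsilon$-cover of $U$ on these points, of log-cardinality
$$\lesssim v\log^2(e^2+m/v).\tag{6}$$

*Step 2: approximation in measure.* Let $\eta\in(0,1)$. Suppose $N\ge2$ members of $U$ pairwise satisfy $P_n(|u-u'|>\epsilon)>\eta$. Draw $m=\lceil2\log N/\eta\rceil$ points from $P_n$. Since $\binom N2e^{-\eta m}<1$, some draw separates every pair by more than $\epsilon$.

Apply (6) at scale $\epsilon/2$. The number $a=(\log N)/v$ satisfies $a\lesssim\log^2(e^2+ca/\eta)$, and hence $a\lesssim\log^2(e/\eta)$. A maximal such family therefore partitions $U$ into cells of log-number $\lesssim v\log^2(e/\eta)$. Within a cell, $P_n(|u-u'|>2\epsilon)\le2\eta$.

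*Step 3: the $L_p$ norm.* Take the common refinement of these partitions for the parameters $(2^k\epsilon,\,4^{-p(k+1)})$, $k\ge0$. Only finitely many are nontrivial. The log-number of cells is $\lesssim\sum_k4^{-k}vp^2(k+1)^2\lesssim p^2v$. Within a cell,
$$\|u-u'\|_p^p\le(2\epsilon)^p+\sum_{k\ge0}(2^{k+2}\epsilon)^p\cdot2\cdot4^{-p(k+1)}\le(4\epsilon)^p .$$
After rescaling $\epsilon$, the class $U$ has an $\epsilon$-cover in $L_p(P_n)$ with centers in $U$ and log-cardinality $\lesssim p^2\rho^2/\epsilon^2$.

*Step 4: all classes.* Given (3), put $k_j=\lceil a_j^2R^2/\epsilon^2\rceil$ if $a_jR>\epsilon$, and $k_j=0$ otherwise. Then $\sum_jk_j\le2R^2/\epsilon^2$, so there are at most $(C+1)^{2R^2/\epsilon^2}$ vectors $(k_j)$.

If $k_j=0$, approximate $h_j$ by zero. Otherwise $h_j\in\min\{1,\epsilon\sqrt{k_j}/R\}\,U$. By Step 3, this class has an $\epsilon$-cover of log-cardinality $\lesssim p^2k_j\rho^2/R^2$. The total log-cardinality is $\lesssim p^2\rho^2/\epsilon^2$, and $\|\Delta\|_p\le C^{1/p}\epsilon\le e\epsilon$. Rescale $\epsilon$ once more. ∎

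### A.3 Proof of Lemma 3

(i) Measure gradients in $|\cdot|_1$, and Hessians as bilinear forms for $|\cdot|_\infty$. The logarithm of a nonzero nonnegative combination of the $e^{z_j}$ has a probability vector as its gradient and a covariance as its Hessian. Both have norm at most 1. This handles $\log w$ and $\ell$.

Next, $\ell=F(\zeta)$, where $\zeta=\log\sum_{j\ne y}e^{z_j}-z_y$ and $F(\zeta)=\log(1+e^\zeta)$. Since $0\le F''\le F'\le F$, the first two derivatives of $\log F$ are bounded by 1. So $\log\ell$ has gradient norm at most 2 and Hessian norm at most 5.

It follows that $\log\Psi$ is 8-Lipschitz, and that its gradient is Lipschitz with a universal constant. On the segment from $z$ to $z'$ we thus have $\Psi\le E$, and both $\Psi$ and $\nabla\Psi$ are $cE$-Lipschitz there. Integrating along the segment proves the claims.

(ii) For $z$ supported on $S$,
$$D_y(z)=\sum_{j\in S}T_{jy}e^{z_j}+\sum_{j\notin S}T_{jy}.$$
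Treat the last sum, if present, as one coefficient. There are then at most $\min\{C,|S|+1\}$ coefficients, all in $[0,C]$. Round each upward to the grid
$$\{\tau_0(1+\gamma/2)^i:i\ge0\},\qquad \tau_0=\gamma e^{-2R}/(2C^2).$$
The log-number of grid points needed is $\lesssim\log(C(1+R)/\gamma)$. Since $D_y(z)\ge e^{-R}/C$,
$$D_y\le\tilde D_y\le(1+\gamma/2)D_y+C\tau_0e^R\le(1+\gamma)D_y .$$
Thus $\log(w\ell)$ changes by at most $\gamma$, and $\log\Psi$ by at most $2\gamma$.

If $S$ contains all classes, then $\nabla\log\tilde D_y$ is a mixture of $\nabla\log D_y$, with weight $D_y/\tilde D_y$, and another probability vector. So $\nabla\log(w\ell)$ changes by at most $2\gamma$. The last claim follows from $\nabla\Psi=\Psi\,\omega'(\log(w\ell))\,\nabla\log(w\ell)$. ∎

### A.4 Proof of Lemma 4

Ordinary chaining over all scales would introduce $\log n$. At fine scales we therefore chain first-order Taylor approximations, whose errors are quadratic in the scale.

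*Step 1: affine families.* Fix $\alpha_i\in\mathbb R$ and $\beta_i\in\mathbb R^C$. Call
$$\{(\alpha_i+\langle\beta_i,h(x_i)\rangle)_{i\le n}:h\in H\}$$
an *affine family of slope* $\tau=(\frac1n\sum_i|\beta_i|_2^2)^{1/2}$.

Let $Z_j=\sup_{u\in U}\sum_i\sigma_i\beta_{ij}u(x_i)\ge0$. By (F1) and Efron–Stein, $\mathbb EZ_j^2\le(\rho^2+R^2)\sum_i\beta_{ij}^2$. By (3) and Cauchy–Schwarz,
$$\mathbb E\sup_h\sum_i\sigma_i\big(\alpha_i+\langle\beta_i,h(x_i)\rangle\big)\le\mathbb E\Big(\sum_jZ_j^2\Big)^{1/2}\le\rho\tau\sqrt{2n}.$$
Suppose a set $A$ is contained in a union of $N$ affine families of slope at most $\tau$, and its elements have $\|\cdot\|_2\le a$. Apply (F3) to the $N$ intersections with $A$ and to their negatives. The sub-Gaussian maximal inequality gives
$$\sqrt n\,\mathfrak R(A)\lesssim\rho\tau+a\sqrt{\log(2N)}.\tag{7}$$

*Step 2: the envelope.* Let $p=8\log(eCb/s)$. Fix a pair, and write $\Psi_i$ for the function $\Psi$ with label $y_i$. Suppose that $\psi_i=\Psi_i(h(x_i))$ satisfies $\|\psi\|_2\le s$.

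For $k\ge0$, choose an array $z$ from Lemma 2 with $\|\Delta\|_p\le2^{-k}$. Put $E_i=\min\{b,e^{8\Delta_i}\psi_i\}$. Markov's inequality gives $P_n(\Delta>e)\le e^{-p}$, so
$$\|E\|_2\le e^{8e}s+be^{-p/2}\lesssim s .$$
Define $q$ by $1/q=1/2-2/p$. Then $\|E\|_q\le\|E\|_2^{1-4/p}b^{4/p}\lesssim s$. By Hölder's inequality,
$$\|E\Delta\|_2\lesssim2^{-k}s,\qquad\|E\Delta^2\|_2\lesssim4^{-k}s.\tag{8}$$

*Step 3: approximations.* Let $k_0=\lceil\log_2C\rceil$. We define vectors $A_k\in\mathbb R^n$, starting from $A_{-1}=0$.

For $0\le k<k_0$, apply Lemma 3(ii) with $\gamma=2^{-k}$ and $S$ the support of the array $z$. Put $A_{k,i}=\tilde\Psi_i(z_i)$. Lemma 3 and (8) give $\|\psi-A_k\|_2\lesssim2^{-k}s$.

For $k\ge k_0$, apply Lemma 3(ii) with $\gamma=4^{-k}$ and all classes. Put
$$A_{k,i}=\tilde\Psi_i(z_i)+\langle\beta_{k,i},\,h(x_i)-z_i\rangle,\qquad\beta_{k,i}=\nabla\tilde\Psi_i(z_i).$$
By Lemma 3,
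$$|\psi_i-A_{k,i}|\lesssim E_i\Delta_i^2+\gamma E_i(1+\Delta_i),\qquad|\beta_{k,i}-\nabla\Psi_i(h(x_i))|_1\lesssim E_i(\gamma+\Delta_i).$$
By (8), these errors have $L_2(P_n)$ norms $\lesssim4^{-k}s$ and $\lesssim2^{-k}s$, respectively.

*Step 4: counting.* The array and the rounded tuple determine an affine family containing $A_k$. Let $N_k$ be the number of choices. We have
$$C\min\{C,1+R^2\}\log(C(1+R))\lesssim K\log C.\tag{9}$$
This is immediate if $R\le C^2$. Otherwise the left side is $\lesssim C^2\log R\le R^2$.

The arrays contribute $\lesssim4^kp^2\rho^2$ to $\log N_k$. For $k<k_0$, we have $|S|\lesssim4^kR^2$, so by (9) the tuples contribute $\lesssim4^kK\log C$. For $k\ge k_0$, we have $C^2\le4^k$, so they contribute $\lesssim4^k(k+K\log C)$. Since $k_0\lesssim p$,
$$\log(2N_k)\lesssim\begin{cases}4^kp^2K,&k\le k_0,\\ k4^kp^2K,&k>k_0.\end{cases}$$

*Step 5: summation.* Apply (7) to the increments $A_k-A_{k-1}$. They lie in at most $N_kN_{k-1}$ affine families, where $N_{-1}=1$.

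- For $k\le k_0$, their norms are $\lesssim2^{-k}s$. The slopes are zero for $k<k_0$. For $k=k_0$ they are $\lesssim s$, because $|\nabla\Psi|_1\le8\Psi$. Each level contributes $\lesssim sp\sqrt{K/n}$.
- For $k>k_0$, their norms are $\lesssim4^{-k}s$ and their slopes are $\lesssim2^{-k}s$. Level $k$ contributes $\lesssim2^{-k}\sqrt k\,sp\sqrt{K/n}$.

Finally, $A_k\to\psi$ uniformly over the class. The total is $\lesssim(k_0+1)sp\sqrt{K/n}$, as claimed. ∎

### A.5 Proof of Lemma 5

This is a localization argument in the manner of [17]. Let $\nu=\sqrt{Q/n}$ and $s_j=2^j(s+b\nu)$. Let $\mathcal G_j$ consist of the functions $\psi=\chi(\phi)$ with $P\psi^2\le s_j^2$, and let $\mathfrak R_j=\mathbb E\,\mathfrak R(\mathcal G_j)$.

Symmetrization and contraction give $\mathbb E\sup_{\mathcal G_j}P_n\psi^2\le s_j^2+8b\mathfrak R_j$. Apply Lemma 4 conditionally on the sample, with radius $\max\{s,\sup_{\mathcal G_j}\|\psi\|_2\}\le b$. By Jensen's inequality,
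$$\mathfrak R_j\lesssim\nu\sqrt{s_j^2+b\mathfrak R_j},\qquad\text{so}\qquad\mathfrak R_j\lesssim\nu s_j+b\nu^2\lesssim\nu s_j .$$
By contraction, the same bound holds for the class of functions $\psi^2/b$. These also satisfy $0\le\psi^2/b\le\psi$.

Apply (F4) to both classes, with $t+j+2$ in place of $t$. With probability at least $1-e^{-t}$, for all $j\ge0$ and all $\psi\in\mathcal G_j$,
$$|(P-P_n)\psi|+|(P-P_n)\psi^2|/b\lesssim(j+1)\nu s_j.\tag{10}$$
Let $\|\psi\|_2\le s$, and take the least $j$ with $\psi\in\mathcal G_j$. If $j\ge1$, then (10) and $b\nu\le s_0$ give
$$4^{j-1}s_0^2<P\psi^2\le\big(1+c(j+1)2^j\big)s_0^2 .$$
Hence $j$ is bounded by a universal constant. Now (10) gives $|(P-P_n)\psi|\lesssim\nu s_0$. ∎

### A.6 Proof of Lemma 6

By Lemma 3(i), $\xi=2\log w+\log\ell+\ell$ is 8-Lipschitz in the logits. On any $2n$ points, apply Lemma 2 with $p=\max\{2,\log(2nC)\}$ and $\epsilon=\lambda/(64e)$. Then $\max_i\Delta_i\le\lambda/64$.

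Next apply Lemma 3(ii) with $\gamma=1/4$ on the support of the array. This changes $\xi$ by at most $1/2\le\lambda/8$. We obtain a maximum-norm $\lambda/4$-cover of the scores, of size at most $N$, where
$$\log N\lesssim\Lambda^2\big(\rho^2/\lambda^2+C\min\{C,1+R^2/\lambda^2\}\big).$$

We finish with the double-sample argument of [18]. Let $a=8(\log(2N)+t)$. Suppose some pair has $\xi\le\lambda/2$ on the sample and $P(\xi>\lambda)\ge a/n$. By Chebyshev's inequality, with probability at least $1/2$ an independent second sample of size $n$ has at least $a/2$ points with $\xi>\lambda$.

In that event, some element of the cover exceeds $3\lambda/4$ at $a/2$ or more positions, all in the second sample. Condition on the $2n$ points and swap the $i$-th points of the two samples independently at random. For each element of the cover, this event has probability at most $2^{-a/2}$. So the original event has probability at most $2N2^{-a/2}\le e^{-t}$. ∎

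## B Proof of Theorem 2

By homogeneity we may take $B=1$, and only the product of the layer norms matters. Call a point $(x,y)$ *safe* for a pair if $(T^\top g)_y\ge(T_\circ^\top g)_y$. By (2) and Lemma 1, a pair is stationary whenever all sample points are safe. At a safe point, (5) gives
$$\phi\le\frac{2\ell}{1+e^\ell/C}\le2\log C .$$

**Lemma 7.** *Fix $N$ labeled points, where $2\le N\le n$.*

*(i) Suppose there are numbers $a$ and $\gamma>0$ such that, for every subset $S$, some pair makes all points safe and has $\phi\ge a+\gamma$ on $S$ and $\phi\le a$ off $S$. Then for some $P$ the expected supremum in Theorem 2 is $\gtrsim\gamma\sqrt{N/n}$.*

*(ii) Suppose $\Gamma\ge16\log C$ and, for every subset $S$, some pair has $\phi\ge\Gamma$ on $S$ and makes all other points safe. Then for some $P$ the expected supremum is $\gtrsim\Gamma N/n$.*

We apply the lemma to three constructions. Let $m=\lfloor C/8\rfloor$, $l=\lceil16\log C\rceil$ and $R'=R/(18(2l)^{(d-1)/2})$.

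The first two constructions use the following matrices. Take disjoint sets of classes $I,Y,Z$ with $|Y|=|Z|=m$.

- For $y\in Y$, put $T_{yy}=2/(m+2)$, and $T_{yz}=1/(m+2)$ for $z\in Z$.
- For $a\in I$ and $y\in Y$, put $T_{ay}=\theta_{ay}/(4m)$ with $\theta_{ay}\in\{0,1,2\}$. Put the remaining mass of row $a$, which is at least $1/2$, on its diagonal.
- All other rows are those of the identity.

These matrices are valid. For Lemma 7(i), we take $\theta=1$ on $S$ and $\theta=2$ off $S$. For Lemma 7(ii), we take $\theta=0$ on $S$ and $\theta=1$ off $S$.

**Construction 1: column sums.** Take $h=0$, one input $x$, $|I|=4m$ and $\theta_{ay}=\theta_y$. At the $m$ points $(x,y)$ with $y\in Y$,
$$\phi=\frac{\log C}{\theta_y+2/(m+2)} .$$
Such a point is safe if $\theta_y\ge1$. Lemma 7 applies with $\gamma\gtrsim\log C$ and $\Gamma\gtrsim C\log C$. Up to constants, it gives the lower bounds
$$\log C\,\sqrt{C/n}\qquad\text{and}\qquad C^2\log C/n .$$
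If $R'<\log C$, then $K$ and $J$ are $O_d(C\log^{d+1}C)$, and the theorem follows. From now on assume $R'\ge\log C$.

**Construction 2: individual entries.** Choose $A\in[\log C,M/9]$ with $A\le R'$, and let
$$|I|=k=\min\{m,\lfloor R'^2/A^2\rfloor\}.$$
By Hoeffding's inequality and a union bound, there are vectors $c_a\in\{\pm1\}^l$, $a\in I$, with pairwise inner products at most $l/2$. Put $x_a=((c_a)_+,(-c_a)_+)/\sqrt l\in\mathbb R^{2l}$. These are nonnegative unit vectors, with
$$\langle\mathbf 1/\sqrt l,x_a\rangle=1,\qquad 0\le\langle x_a,x_{a'}\rangle\le3/4\quad(a\ne a').$$
Let the first $d-1$ layers be identity matrices. Define $h_a(x)=A\langle8x_a-7\cdot\mathbf 1/\sqrt l,\,x\rangle$ for $a\in I$, and let the other outputs be zero. The product of the Frobenius norms is at most $18A\sqrt k\,(2l)^{(d-1)/2}\le R$.

We have $h_a(x_a)=A$, and $h_{a'}(x_a)\in[-7A,-A]$ for $a'\in I\setminus\{a\}$. Hence $\sum_je^{h_j(x_a)}\in[e^A,2e^A]$, and the loss is at most $9A\le M$ for every label.

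Consider the $km\le K$ points $(x_a,y)$ with $y\in Y$. At these points $\phi=\ell/D_y$, where
$$A\le\ell\le A+\log2,\qquad 0<D_y-\frac{e^A\theta_{ay}}{4m}\le\frac2m+\frac{ke^{-A}}{2m}\le\frac3m .$$
If $\theta_{ay}\ge1$, then $(T^\top g)_y\ge1/(8m)\ge1/C$, while $g_y\le1/C$. So the point is safe.

For Lemma 7(i), take $A=\log C$. Then $\phi\ge4m\log C/(C+12)$ on $S$, and $\phi\le2m\log(2C)/C$ off $S$. Thus $\gamma\gtrsim\log C$, and the lower bound is
$$\gtrsim\sqrt{C\min\{C,R'^2\}/n}.\tag{11}$$

For Lemma 7(ii), we have $\Gamma=Am/3$. Take $A$ to be the point of $[\log C,M/9]$ nearest to $R'/\sqrt m$. If $R'/\sqrt m\ge\log C$, then $k=m$. Otherwise $k\ge R'^2/(2\log^2C)$. In both cases the lower bound is
$$\gtrsim\frac{C^2Ak}n\gtrsim\frac{C^2}n\min\Big\{CM,\;R'\sqrt C,\;\frac{R'^2}{\log C}\Big\}.\tag{12}$$

**Construction 3: the network.** Let $N=\lfloor R^2/(4\log^2C)\rfloor$, so that $2\le N\le K$. Take the $N$ standard basis vectors as inputs, all with label 1. For any subset $S'$ and any $v$ with $|v|_2\le2\log C$, a network with hidden width one realizes $h(x)=\langle\mathbf 1_{S'},x\rangle v$ with norm product at most $R$. Both choices of $v$ below have loss at most $3\log C$.

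For Lemma 7(i), take $T=T_\circ$, $S'=S^c$ and $v=2(\log C)e_1$. All points are safe. We have $\phi=\log C$ on $S$ and $\phi\le2/C$ off $S$.

For Lemma 7(ii), take $S'=S$ and $v=-(\log C)(e_2+e_3+e_4)$. Let row 1 of $T$ have diagonal entry $2/(C+1)$ and other entries $1/(C+1)$. For $j=2,3,4$, let $T_{j1}=1/3$ and $T_{jj}=2/3$. The remaining rows are those of the identity. Off $S$, we have $h=0$ and the first column sums to more than 1, so the points are safe. On $S$, we have $\phi\ge(C/3)\log(C-3)$.

Up to constants, this gives the lower bounds
$$R/\sqrt n\qquad\text{and}\qquad CR^2/(n\log C).\tag{13}$$

Finally, $R\ge18\log C$, so $M\le3R$ and hence $M\lesssim\min\{CM,R\sqrt C,R^2\}$. Also $\rho^2=O_d(R^2)$ and $R^2=O_d(R'^2\log^{d-1}C)$. The largest of the four bounds in (11)–(13) proves the theorem. ∎

### B.1 Proof of Lemma 7

(i) Let $P$ be uniform on the points, and let $S$ be the set where $P>P_n$. The corresponding pair is stationary, and
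$$(P-P_n)\phi=(P-P_n)(\phi-a)\ge\frac\gamma2\sum_\zeta|P(\zeta)-P_n(\zeta)| .$$
Each count $nP_n(\zeta)$ has variance $v\ge n/(2N)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. By Hölder's inequality, its mean absolute deviation is $\gtrsim\sqrt v$. Summing over the points proves the claim.

(ii) Give mass $1/(2n)$ to each point in a set $O$ of $N-1$ points, and give the remaining mass to the last point. Let $S$ be the set of unobserved points of $O$. The corresponding pair is stationary, and
$$(P-P_n)\phi\ge\Gamma P(S)-2\log C\sum_\zeta(P_n(\zeta)-P(\zeta))_+ .$$
The sum is at most $P(O)+P_n(O)$, whose mean is $(N-1)/n$. Since $(1-\frac1{2n})^n\ge\frac12$, we also have $\mathbb EP(S)\ge(N-1)/(4n)$. The expected gap is therefore at least
$$(\Gamma/4-2\log C)(N-1)/n\ge\Gamma N/(16n).\qquad∎$$

## C Proof of Proposition 1

At $x=0$ every network has a uniform softmax. So $\phi=\log C/s_y$, where $s_y=\sum_jT_{jy}$. Let $O$ be the set of observed labels, $\hat p_y$ the label frequencies, and $\mu$ the largest multiplicity of a label.

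Let $T$ be a minimizer. Comparison with the identity gives $\mathcal L_n\le\log C$. Put $\pi_y=\hat p_y/s_y^2$, and let $y^*$ maximize $\pi_y$. By first-order optimality, each row $j$ maximizes the value $\sum_y\pi_yT_{jy}$ over its feasible set.

Let $j\notin O$. The value of row $j$ is less than $\pi_{y^*}$, because $T_{jj}>0$ and $\pi_j=0$. If $T_{jy^*}<T_{jj}/2$, then mixing the row slightly with $e_{y^*}$ would be feasible and would increase its value. Hence
$$T_{jy^*}=T_{jj}/2\qquad(j\notin O).$$

In particular, every row has positive value. A positive off-diagonal entry in an unobserved column could be deleted and its row renormalized, which is feasible and increases the value. So there is no such entry, and $s_y=T_{yy}$ for $y\notin O$. It follows that $\sum_{y\notin O}s_y\le2s_{y^*}$.

Since $|O|\ge n/\mu$ and $\sum_ys_y=C$, some $y'\in O$ has $s_{y'}\le2\mu$. Therefore
$$\frac{\mu}{ns_{y^*}^2}\ge\pi_{y^*}\ge\pi_{y'}\ge\frac1{4\mu^2n},$$
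which gives $s_{y^*}\le2\mu^{3/2}$. At least $C/2$ labels are unobserved, so Cauchy–Schwarz yields
$$\mathcal L\ge\frac{\log C}C\sum_{y\notin O}\frac1{s_y}\ge\frac{\log C}{C}\cdot\frac{(C/2)^2}{4\mu^{3/2}}=\frac{C\log C}{16\mu^{3/2}} .$$
Finally, $\Pr(\mu\ge k)\le C\binom nkC^{-k}\le C/k!$, which tends to zero for $k=\lceil\log C\rceil$. So $\mu\le\log C$ with probability tending to one. ∎
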